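\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}

\title{The Size of the Quantum Gradient in Matrix Optimal Mass Transport:\\ Sharp Bounds, Algorithm, and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal mass transport between $k\times k$ matrix-valued densities depends on a list $\vL$ of Hermitian matrices, which plays the role of the edge set of a graph. We determine how long this list must be to reproduce an arbitrary such distance within a factor $1+\varepsilon$, for all data at once. There are three results. First, for the Hilbert--Schmidt flux norm the answer is $\Theta(\min\{k/\varepsilon,k^2\})$. Equivalently, every quantum Laplacian has a spectral approximation with $O(k/\varepsilon)$ jump operators, so the $k/\varepsilon^2$ barrier of graph sparsification does not apply to matrices. Next, for the Wasserstein-2 distance the answer is $\Theta(\min\{k/\varepsilon^2,k^2\})$. Finally, for the entrywise and the blockwise nuclear flux norms it is $e^{\Theta(k)}$ at fixed $\varepsilon$.
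\end{abstract}

\section{Introduction}
Optimal mass transport (OMT) compares two densities through the cost of moving one onto the other \cite{Vil03}. When the densities take values in $k\times k$ matrices, one must also price changes of the matrix at a fixed location. Chen et al.\ \cite{CGT,CGNT}, Carlen and Maas \cite{CM}, and Mittnenzweig and Mielke \cite{MM} do so with a quantum gradient, formed from commutators with a list $\vL=(L_1,\dots,L_\ell)$ of Hermitian matrices. Ryu, Chen, Li, and Osher \cite{RCLO} proved duality for the resulting Wasserstein-1 problem and gave a primal-dual solver for three flux norms.

However, the distance depends on $\vL$, and \cite{RCLO} names the choice of $\vL$ as an open problem. A basic part of that problem is the length of the list. The memory and work of the solver grow linearly in $\ell$, while a short list may be unable to express the desired geometry. For graphs on $k$ nodes the analogous question is settled. Batson, Spielman, and Srivastava \cite{BSS} approximate every graph Laplacian within $1\pm\varepsilon$ using $O(k/\varepsilon^2)$ edges, and this order is optimal \cite{BSS,ST}. For quantum Laplacians, which act on a space of dimension $k^2$, the extension of \cite{BSS} to sums of positive semidefinite matrices \cite{SHS} does not improve on the trivial bound $k^2$. See \cite{BKLM} for instance-dependent results on such sums.

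Our first and main contribution is that, for the Hilbert--Schmidt flux norm, $O(k/\varepsilon)$ matrices always suffice and this order cannot be improved. No method that selects and reweights the given matrices can achieve it, since such methods need order $k/\varepsilon^2$. The gain comes from taking linear combinations. For graphs, size $k/\varepsilon$ is attainable up to logarithms by sketches that are correct with high probability on each fixed input \cite{JS}. Our guarantee holds for all inputs simultaneously and has no logarithm.

Our second contribution concerns the Wasserstein-2 distances of \cite{CGT,CM,MM} and the operator-norm Wasserstein-1 distance of \cite{CGNT}. A single random list of $O(k/\varepsilon^2)$ matrices preserves all of them. For the anticommutator distance of \cite{CGT} this order is optimal. The closest earlier result is that of Lancien and Winter \cite{LW}, who approximate quantum channels by random combinations of Kraus operators, with an additive error and an extra logarithm.

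Our third contribution is that the other two flux norms of \cite{RCLO} require $e^{\Theta(k)}$ matrices. The choice of norm therefore decides whether short lists are expressive enough.

Section~\ref{s:setup} recalls the distances and states the theorems. Section~\ref{s:proof} proves the upper bounds, and Section~\ref{s:alg} records the resulting algorithm. Section~\ref{s:ex} gives the examples that prove the lower bounds. Two auxiliary lemmas are proved in the appendix.

\section{Matrix optimal mass transport and the size of $\vL$}\label{s:setup}
Throughout, $k\ge2$ and $0<\varepsilon\le1/10$. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\cH$ be the space of Hermitian $k\times k$ matrices. The Hilbert--Schmidt, operator, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_\op$, and $\|\cdot\|_\nuc$.

\subsection{Quantum gradient and Laplacian}
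For $\vL\in\cH^\ell$ and $\Phi\in\cH$, set
\[
\nabla_\vL\Phi=([L_s,\Phi])_{s=1}^\ell,\qquad
E_\vL(\Phi)=\sum_s\|[L_s,\Phi]\|_2^2 .
\]
Thus $E_\vL$ is the quadratic form of $-\Delta_\vL=\sum_s[L_s,[L_s,\cdot\,]]$, and $\Delta_\vL$ is the Lindblad generator with jump operators $L_s$, up to normalization. When discussing distances we assume, as in \cite{RCLO}, that $\nabla_\vL\Phi=0$ only for multiples of $I$. For $R\in\mR^{r\times\ell}$, let $R\vL\in\cH^r$ be the list with entries $\sum_sR_{js}L_s$.

\subsection{Transport distances}
Fix a compact convex $\Omega\subset\mR^d$ with nonempty interior, a spatial flux norm $\|\cdot\|_u$, and $\alpha>0$. For positive semidefinite densities $\Lambda^0,\Lambda^1$ of unit mass, the matrix-OMT distance of \cite{RCLO} is, in dual form,
\begin{equation}\label{e:M}
M_\vL(\Lambda^0,\Lambda^1)=\left(
\begin{array}{ll}
\underset{\Phi\in W^{1,\infty}(\Omega,\cH)}{\text{maximize}}&\int_\Omega\tr\big(\Phi(\vx)(\Lambda^1(\vx)-\Lambda^0(\vx))\big)\,d\vx\\
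\text{subject to}&\|\nabla_\vx\Phi\|_{u*}\le1,\quad\|\nabla_\vL\Phi\|_{w*}\le\alpha\quad\text{a.e.}
\end{array}\right).
\end{equation}
The three choices of $\|\cdot\|_w$ in \cite{RCLO} are $\|\cdot\|_2$, $\|\cdot\|_1$, and $\|\cdot\|_{1,\nuc}$. Their duals, evaluated on a list $(Z_s)$ of skew-Hermitian matrices, are respectively
\[
\Big(\sum_s\|Z_s\|_2^2\Big)^{1/2},\qquad\max_{s,a,b}|(Z_s)_{ab}|,\qquad\max_s\|Z_s\|_\op .
\]
The dual norm used in \cite{CGNT} is $\|\sum_sZ_s^*Z_s\|_\op^{1/2}$.

We also consider Wasserstein-2 distances, without a spatial variable. Let $\theta:(0,\infty)^2\to(0,\infty)$ be continuous and symmetric. On positive definite matrices of trace one, let $W_{\vL,\theta}$ be the Riemannian distance whose dual metric at the matrix with spectral decomposition $\sum_a\lambda_ae_ae_a^*$ is
\begin{equation}\label{e:W}
\Phi\mapsto\sum_{a,b}\theta(\lambda_a,\lambda_b)\sum_s|e_a^*[L_s,\Phi]e_b|^2 .
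\end{equation}
The arithmetic mean gives the anticommutator distance of \cite{CGT}. The logarithmic mean gives the tracial case of the distance in \cite{CM,MM}.

\subsection{Theoretical properties}
Two distances are \emph{$\varepsilon$-close} if each is at most $1+\varepsilon$ times the other on every pair of arguments. Given a choice of $\|\cdot\|_w$, let $r(k,\varepsilon)$ be the least $r$ with the following property: for every $\vL$, of any length, there is a list $\vL'$ of at most $r$ matrices in $\cH$ such that $M_{\vL'}$ and $M_\vL$ are $\varepsilon$-close.

\begin{theorem}\label{t:main}
For $\|\cdot\|_w=\|\cdot\|_2$,
\[
c\min\{k/\varepsilon,\,k^2\}\le r(k,\varepsilon)\le C\min\{k/\varepsilon,\,k^2\}.
\]
The upper bound is attained by a list $\vL'=R\vL$ that satisfies
\begin{equation}\label{e:spec}
(1+\varepsilon)^{-2}E_\vL(\Phi)\le E_{\vL'}(\Phi)\le(1+\varepsilon)^2E_\vL(\Phi)\qquad\text{for all }\Phi\in\cH.
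\end{equation}
If $\vL'$ must consist of multiples of members of $\vL$, then some $\vL$ require $c\min\{k/\varepsilon^2,k^2\}$ matrices.
\end{theorem}

\begin{theorem}\label{t:w2}
Let $r\ge Ck/\varepsilon^2$, let $R\in\mR^{r\times\ell}$ have independent $N(0,1/r)$ entries, and let $\vL'=R\vL$. With probability at least $1-2e^{-k}$, the distances $W_{\vL',\theta}$ and $W_{\vL,\theta}$ are $\varepsilon$-close for every $\theta$, and so are $M_{\vL'}$ and $M_\vL$ for the norm of \cite{CGNT}.

Conversely, for the arithmetic mean $\theta$ there is an $\vL$ such that every $\vL'$ with $W_{\vL',\theta}$ $\varepsilon$-close to $W_{\vL,\theta}$ has at least $c\min\{k/\varepsilon^2,k^2\}$ matrices.
\end{theorem}

\begin{theorem}\label{t:exp}
For $\|\cdot\|_w=\|\cdot\|_1$ and for $\|\cdot\|_w=\|\cdot\|_{1,\nuc}$,
\[
\frac{e^{(k-1)/3}}{2k^2}\le r(k,\varepsilon)\le(C/\varepsilon)^{16k}.
\]
\end{theorem}

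The next lemma removes the spatial variable. In particular, $r(k,\varepsilon)$ does not depend on $\Omega$, $\alpha$, or $\|\cdot\|_u$.

\begin{lemma}\label{l:red}
Let $a\ge1$. Then $M_\vL\le aM_{\vL'}$ on all pairs of densities if and only if $\|\nabla_{\vL'}\Phi\|_{w*}\le a\|\nabla_\vL\Phi\|_{w*}$ for all $\Phi\in\cH$.
\end{lemma}
\begin{proof}
Assume the second inequality. If $\Phi$ is feasible in \eqref{e:M} for $\vL$, then $\Phi/a$ is feasible for $\vL'$, and the first follows. For the converse, take constant densities $\Lambda^i=\sigma^i/|\Omega|$. Replacing $\Phi$ by its mean over $\Omega$ shows that
\[
M_\vL(\Lambda^0,\Lambda^1)=\alpha\max\{\tr(\Phi(\sigma^1-\sigma^0)):\Phi\in\cH,\ \|\nabla_\vL\Phi\|_{w*}\le1\}.
\]
Every traceless Hermitian matrix is a multiple of some $\sigma^1-\sigma^0$. The claim follows by duality of norms on $\cH/\mR I$.
\end{proof}

\section{Compression proof}\label{s:proof}
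The upper bound of Theorem~\ref{t:main} comes from repeating one step. That step shortens a list of $m$ matrices by a constant fraction and changes $E_\vL$ by a relative error $O(k/m)$.

The scheme follows partial coloring in discrepancy theory. Reis and Rothvoss \cite{RR} build graph sparsifiers by such an iteration. Dadush, Jiang, and Reis \cite{DJR} obtain partial colorings from coverings of a polar body, and Eldan and Singh \cite{ES} find them by optimizing a random linear function. Jain \cite{Jain} uses a rank-halving step for the Johnson--Lindenstrauss problem. The new ingredient here is Lemma~\ref{l:dec}, which leads to the error $k/m$ in place of the usual $\sqrt{k/m}$.

\subsection{Widths and covering numbers}
For a bounded set $T$ in a Euclidean space, let $w(T)=\mE\sup_{x\in T}|\langle\gamma,x\rangle|$, where $\gamma$ is a standard Gaussian vector. We use two standard facts; see \cite[Chapters 7 and 9]{Ver}.
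\begin{itemize}
\item (Sudakov) The set $T$ can be covered by $\exp(Cw(T)^2/\eta^2)$ Euclidean balls of radius $\eta$.
\item (Gordon) If $T$ consists of unit vectors and $R$ has $r$ rows of independent $N(0,1/r)$ entries, then $\sup_{x\in T}|\,\|Rx\|_2-1|\le C(w(T)+\tau)/\sqrt r$ with probability at least $1-2e^{-\tau^2}$.
\end{itemize}
For a map $F$ into a Euclidean space, let $K_F$ be the closed convex hull of $0$ and the vectors $\pm F(x)/\|F(x)\|_2$ with $F(x)\ne0$.

\begin{lemma}\label{l:width}
If $F$ is a polynomial map of degree at most $D$ in $n$ real variables, then $w(K_F)\le\sqrt{2e(D+1)n}$.
\end{lemma}

\begin{lemma}\label{l:net}
Let $0<\delta\le1$ and let $\|\cdot\|$ be the operator or the nuclear norm. The real symmetric $m\times m$ matrices of rank at most $q$ and norm at most $1$ can be covered by $(5/\delta)^{2mq}$ balls of radius $\delta$ in that norm.
\end{lemma}

We claim no novelty for these two lemmas. Widths and sketches of polynomial images are studied by Zhang and Kileel \cite{ZK1,ZK2}, and the tensor-power argument in the appendix follows an idea of Barvinok \cite{Bar02}. When covering sets of symmetric matrices we always take symmetric centers, since symmetrizing a center does not increase distances.

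\subsection{Gram matrices}
Let $\vL\in\cH^m$ with $m\ge k$. No assumption on $\ker\nabla_\vL$ is needed in this part. For $y\in\mR^m$ put $L(y)=\sum_sy_sL_s$. For $\Phi\in\cH$, define the real positive semidefinite $m\times m$ matrix $\Gamma_\vL(\Phi)$ by
\[
y^T\Gamma_\vL(\Phi)y=\|[L(y),\Phi]\|_2^2 .
\]
Then
\begin{equation}\label{e:gram}
\tr\Gamma_\vL(\Phi)=E_\vL(\Phi),\qquad\Gamma_{R\vL}(\Phi)=R\,\Gamma_\vL(\Phi)R^T .
\end{equation}
Let $\cG(\vL)$ be the set of finite sums $\sum_\nu\Gamma_\vL(\Phi_\nu)$ of trace at most $1$. It is the convex hull of the compact set $\{\Gamma_\vL(\Phi):E_\vL(\Phi)\le1\}$. We first study its subset
\[
\cT(\vL)=\{\rho\in\cG(\vL):\|\rho\|_2\le m^{-1/2}\}.
\]

\begin{lemma}\label{l:dec}
Let $1\le p\le m/k$ be an integer. There is a set $\cW$ with $w(\cW)\le C\sqrt{k/p}$ such that every $\rho\in\cT(\vL)$ is a sum $\rho_1+\rho_2+\rho_3$ of real symmetric matrices with
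\[
\operatorname{rank}\rho_1\le12pk,\qquad\rho_2=\big(\re\tr(L_sHL_t)\big)_{s,t}\ \text{ for some }H\in\cH,\qquad\rho_3\in\cW.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the set $\cW$.} For $X\in\mC^{k\times k}$ and $U,V\in\mC^{k\times p}$, define
\[
z(X,U,V)_{st}=\re\tr\big(U^*[L_s,X]V\,(U^*[L_t,X]V)^*\big).
\]
We have
\[
U^*[L_s,X]V=U^*L_s(XV)-(X^*U)^*L_sV .
\]
So $z$ is a polynomial of degree at most $4$ in the $8pk$ real coordinates of $U$, $V$, $XV$, and $X^*U$. Consequently every difference $z(X,U,V)-z(X,U_0,V_0)$ is a value of one polynomial map $F$ of degree at most $4$ in $16pk$ real variables. This map depends only on $\vL$ and $p$. Put $\cW=(\sqrt{12}/p)K_F$. Lemma~\ref{l:width} gives $w(\cW)\le C\sqrt{k/p}$.

\emph{Step 2: a random compression.} Write $\rho=\sum_{\nu=1}^N\Gamma_\vL(\Phi_\nu)$ and $Z_{s\nu}=[L_s,\Phi_\nu]$. These commutators are skew-Hermitian, so
\[
\sigma=\sum_{s,\nu}Z_{s\nu}Z_{s\nu}^*=\sum_{s,\nu}Z_{s\nu}^*Z_{s\nu},\qquad\tr\sigma=\tr\rho\le1 .
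\]
Let $P$ be the spectral projection of $\sigma$ for the eigenvalues above $1/p$, and let $Q=I-P$. Then $\operatorname{rank}P\le p$ and $Q\sigma Q\preceq I/p$.

Let $G_1,G_2\in\mC^{k\times p}$ and $\zeta\in\mC^N$ have independent standard complex Gaussian entries. Set
\[
U=QG_1/\sqrt p,\qquad V=QG_2/\sqrt p,\qquad X=\sum_\nu\zeta_\nu\Phi_\nu .
\]
The matrix $\rho^Q=\mE z(X,U,V)$ satisfies $y^T\rho^Qy=\sum_\nu\|Q[L(y),\Phi_\nu]Q\|_2^2$, so $0\preceq\rho^Q\preceq\rho$. Let $(U_0,V_0)$ be a copy of $(U,V)$ independent of everything else. We claim that
\begin{equation}\label{e:var}
\mE\|z(X,U,V)-z(X,U_0,V_0)\|_2^2\le12/p^2 .
\end{equation}

\emph{Step 3: proof of \eqref{e:var}.} Let $\xi\in\mC^m\otimes\mC^k\otimes\mC^k\otimes\mC^N$ have entries $\xi_{sab\nu}=(QZ_{s\nu}Q)_{ab}$, so that $\|\xi\|_2\le1$. For $J\subset\{1,2,3,4\}$, let $\pi_J$ be the squared Hilbert--Schmidt norm of the partial trace of $\xi\xi^*$ over the factors outside $J$. Then $\pi_J\le1$, and $\pi_J=\pi_{J^c}$ by the singular value decomposition.

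The entry $z(X,U,V)_{st}$ is the real part of
\begin{equation}\label{e:exp}
\sum\xi_{sab\nu}\,\overline{\xi_{ta'b'\nu'}}\,A^{(2)}_{aa'}A^{(3)}_{bb'}A^{(4)}_{\nu\nu'},\qquad
A^{(2)}=\frac{\overline{G_1G_1^*}}p,\quad A^{(3)}=\frac{G_2G_2^*}p,\quad A^{(4)}=\zeta\zeta^* .
\end{equation}
The three matrices $A^{(i)}$ are independent. The entries of $A^{(i)}-I$ are centered and mutually orthogonal in $L^2$. Their second moments are $1/p$ for $i=2,3$ and $1$ for $i=4$.

Substituting $A^{(i)}=I+(A^{(i)}-I)$ splits the matrix \eqref{e:exp} into eight orthogonal terms. They are indexed by the set $J\subset\{2,3,4\}$ of factors in which $A^{(i)}-I$ is chosen. The term $J$ has mean squared norm $p^{-|J\cap\{2,3\}|}\pi_{\{1\}\cup J}$. The terms $J=\emptyset$ and $J=\{4\}$ do not involve $G_1,G_2$, so they cancel in \eqref{e:var}, where both copies use the same $X$. The remaining parts of the two copies are centered and independent given $\zeta$. Hence the left side of \eqref{e:var} is at most
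\begin{equation}\label{e:pur}
\frac2p(\pi_{12}+\pi_{13}+\pi_{124}+\pi_{134})+\frac2{p^2}(\pi_{123}+\pi_{1234}).
\end{equation}
It suffices to bound each of the first four numbers by $1/p$.

The partial trace onto factor $2$ is $\sum QZ_{s\nu}QZ_{s\nu}^*Q\preceq Q\sigma Q\preceq I/p$, and its trace is at most $1$. Thus $\pi_{134}=\pi_2\le1/p$. In the same way $\pi_{124}=\pi_3\le1/p$.

For $\pi_{12}$, regard $\xi$ at fixed $a$ as an $m\times kN$ matrix $B_a$. Then $\sum_aB_aB_a^*=\rho^Q$, and
\[
\pi_{12}=\sum_{a,a'}\tr(B_a^*B_aB_{a'}^*B_{a'})
\le\Big(\sum_a\|B_aB_a^*\|_2\Big)^2
\le k\sum_a\|B_aB_a^*\|_2^2
\le k\|\rho^Q\|_2^2\le\frac km\le\frac1p .
\]
The same argument bounds $\pi_{13}$. So \eqref{e:pur} is at most $12/p^2$.

\emph{Step 4: the decomposition.} Fix a value of $(U_0,V_0)$ for which \eqref{e:var} holds with the expectation taken over $(X,U,V)$ only. Define
\[
\rho_3=\mE\,[z(X,U,V)-z(X,U_0,V_0)]=\rho^Q-\mE z(X,U_0,V_0).
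\]
This is the mean of a random value of $F$ whose expected norm is at most $\sqrt{12}/p$. Hence $\rho_3\in\cW$. With $Z_\nu=[L(y),\Phi_\nu]$, we have
\[
y^T(\rho-\rho_3)y=\sum_\nu\big(\|PZ_\nu\|_2^2+\|QZ_\nu P\|_2^2+\|U_0^*Z_\nu V_0\|_2^2\big).
\]
The conditions $L(y)P=0$, $L(y)U_0=0$, and $L(y)V_0=0$ define a subspace of $\mR^m$ of codimension at most $6pk$. On it, because $L(y)$ is Hermitian,
\[
PZ_\nu=-P\Phi_\nu L(y),\qquad QZ_\nu P=L(y)\Phi_\nu P,\qquad U_0^*Z_\nu V_0=0 .
\]
So $y^T(\rho-\rho_3)y=\tr(L(y)HL(y))$ there, with $H=2\sum_\nu\Phi_\nu P\Phi_\nu$. Define $\rho_2$ by this $H$. The quadratic form of $\rho_1=\rho-\rho_2-\rho_3$ vanishes on a subspace of codimension at most $6pk$, so $\rho_1$ has rank at most $12pk$.
\end{proof}

\subsection{Covering the Gram matrices}
Covering the low-rank part of Lemma~\ref{l:dec} in one step would cost a logarithm. We avoid this by refining the cover one scale at a time.

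\begin{lemma}\label{l:hs}
The set $\cT(\vL)$ can be covered by $e^{Cm^2}$ Hilbert--Schmidt balls of radius $2k/m^{3/2}$.
\end{lemma}
\begin{proof}
Let $2\le p\le m/k$ be a power of two, and put $\eta=1/(p\sqrt m)$. We show that the part of $\cT(\vL)$ in any ball of radius $2\eta$, with center $S$ say, can be covered by $e^{Ckmp}$ balls of radius $\eta$.

By Sudakov's inequality, $\cW$ is covered by $\exp(C(k/p)\eta^{-2})=e^{Ckmp}$ balls of radius $\eta/2$. Fix one of their centers $S'$, and consider those $\rho$ with $\|\rho-S\|_2\le2\eta$ and $\|\rho_3-S'\|_2\le\eta/2$. The matrix $\rho_1+\rho_2+S'-S$ has norm at most $3\eta$. It is also a value of the quadratic map
\[
F'(Y_1,Y_2,H)=Y_1Y_2^T+\big(\re\tr(L_sHL_t)\big)_{s,t}+S'-S,\qquad Y_1,Y_2\in\mR^{m\times12pk},\ H\in\cH,
\]
which has at most $25kmp$ real variables. It therefore lies in $3\eta K_{F'}$. By Lemma~\ref{l:width} and Sudakov's inequality, this set is covered by $e^{Ckmp}$ balls of radius $\eta/2$. Adding the two errors proves the claim.

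Now $\cT(\vL)$ lies in one ball of radius $m^{-1/2}$. Apply the claim for $p=2,4,\dots,p_*$, where $p_*\ge1$ is the largest power of two not exceeding $m/k$. The final radius is $1/(p_*\sqrt m)\le2k/m^{3/2}$. The number of balls is at most $\exp(2Ckmp_*)\le\exp(2Cm^2)$.
\end{proof}

\begin{lemma}\label{l:nuc}
The set $\cG(\vL)$ can be covered by $e^{Cm^2}$ nuclear-norm balls of radius $5k/m$.
\end{lemma}
\begin{proof}
We first find a family of $e^{Cm^2}$ symmetric matrices such that every $\rho\in\cG(\vL)$ has a member $B$ with
\begin{equation}\label{e:dom}
\rho+I/m\preceq B\preceq\rho+5I/m .
\end{equation}
For $j\ge1$, the spectral part of $\rho$ with eigenvalues in $(2^{j-1}/m,2^j/m]$ has rank at most $2^{1-j}m$, and it vanishes once $2^{j-1}\ge m$. By Lemma~\ref{l:net}, it is within $2^{-j}/m$ in operator norm of one of $(5\cdot4^j)^{2^{2-j}m^2}$ fixed matrices. The product of these numbers over $j$ is at most $e^{Cm^2}$. The sum $B'$ of the approximants satisfies $\|\rho-B'\|_\op\le2/m$, so $B=B'+3I/m$ satisfies \eqref{e:dom}.

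Fix a $B$ that occurs. Then $\tr B\le6$, and $R=(mB)^{-1/4}$ satisfies $R\preceq I$. If $\rho$ satisfies \eqref{e:dom}, then $R\rho R\in\cG(R\vL)$ by \eqref{e:gram}. Moreover $B^{-1/2}\rho B^{-1/2}\preceq I$, so
\[
\|R\rho R\|_2^2=\frac1m\tr(B^{-1/2}\rho B^{-1/2}\rho)\le\frac1m .
\]
Thus $R\rho R\in\cT(R\vL)$. Cover this set by Lemma~\ref{l:hs} and map the balls back by $D\mapsto R^{-1}DR^{-1}$. H\"older's inequality for Schatten norms gives
\[
\|R^{-1}DR^{-1}\|_\nuc\le(\tr R^{-4})^{1/2}\|D\|_2\le\sqrt{6m}\,\|D\|_2 .
\]
So the images have nuclear radius at most $2\sqrt6\,k/m\le5k/m$. Take the union over $B$.
\end{proof}

\subsection{Rank reduction}
For a symmetric $m\times m$ matrix $\Theta$ and $t>0$, consider the problem
\begin{equation}\label{e:sdp}
\begin{array}{ll}
\underset{Y=Y^T}{\text{maximize}}&\tr(\Theta Y)\\
\text{subject to}&-I\preceq Y\preceq I\\
&|\tr(Y\Gamma_\vL(\Phi))|\le(tk/m)E_\vL(\Phi)\quad\text{for all }\Phi\in\cH .
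\end{array}
\end{equation}

\begin{lemma}\label{l:rank}
There is an absolute constant $t$ with the following property. If $\Theta$ is uniform in the nuclear-norm unit ball of symmetric matrices, then with probability at least $1/2$ every solution of \eqref{e:sdp} has more than $m/8$ eigenvalues in $\{-1,1\}$.
\end{lemma}
\begin{proof}
Put $\eta=k/m$. Let $\mathcal Q$ be the convex hull of $\cG(\vL)\cup-\cG(\vL)$, which is contained in $\cG(\vL)-\cG(\vL)$. The second constraint says $\max_{q\in\mathcal Q}\tr(Yq)\le t\eta$. The point $Y=0$ is strictly feasible. So at a solution $Y$ the optimality conditions give
\[
\Theta=\Theta_1+\lambda q,\qquad\tr(\Theta_1Y)=\|\Theta_1\|_\nuc,\qquad\lambda\tr(qY)=\lambda t\eta,
\]
with $\Theta_1$ symmetric, $\lambda\ge0$, and $q\in\mathcal Q$. Hence $\|\Theta_1\|_\nuc+\lambda t\eta=\tr(\Theta Y)\le1$.

Since $\|Y\|_\op\le1$, the identity $\tr(\Theta_1Y)=\|\Theta_1\|_\nuc$ forces $Yv=\pm v$ for every eigenvector $v$ of $\Theta_1$ with nonzero eigenvalue. So if $Y$ has at most $m/8$ eigenvalues in $\{-1,1\}$, then
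\[
\Theta\in\{\Theta_1:\operatorname{rank}\Theta_1\le m/8,\ \|\Theta_1\|_\nuc\le1\}+\frac1{t\eta}\mathcal Q .
\]
By Lemma~\ref{l:net}, the first set is covered by $(5t)^{m^2/4}$ nuclear balls of radius $1/t$. By Lemma~\ref{l:nuc}, the second is covered by $e^{Cm^2}$ nuclear balls of radius $10/t$. For $t\ge11$, the fraction of the unit ball that their sum occupies is therefore at most
\[
(5t)^{m^2/4}\,e^{Cm^2}\,(11/t)^{m(m+1)/2}\le(C'/t)^{m^2/4},
\]
with $C'$ absolute. This is at most $1/2$ when $t$ is a large constant.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
Let the rows of $R$ be an orthonormal basis of the orthogonal complement of $\{y:L(y)=0\}$. Then $E_{R\vL}=E_\vL$, and $R\vL$ has at most $k^2$ members.

Suppose the current list has length $m>32tk/\varepsilon$. Take $Y$ from Lemma~\ref{l:rank}. After replacing $Y$ by $-Y$ if necessary, more than $m/16$ of its eigenvalues equal $-1$. Thus $I+Y=R^TR$ for a real matrix $R$ with fewer than $15m/16$ rows. By \eqref{e:gram},
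\[
|E_{R\vL}(\Phi)-E_\vL(\Phi)|=|\tr(Y\Gamma_\vL(\Phi))|\le(tk/m)E_\vL(\Phi).
\]
Replace $\vL$ by $R\vL$ and repeat until the length is at most $32tk/\varepsilon$. The relative errors grow by a factor of at least $16/15$ per step, and the last is below $\varepsilon/32$. Their sum is thus at most $\varepsilon/2$. The final form lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}$ times the original one, which gives \eqref{e:spec}. Lemma~\ref{l:red} completes the proof.
\end{proof}

\subsection{The other distances}
For $g,h\in\mC^k$ and $\Phi\in\cH$, we have
\begin{equation}\label{e:ranktwo}
h^*[L_s,\Phi]g=h^*L_s(\Phi g)-(\Phi h)^*L_sg=f_s(x),
\end{equation}
where $x\in\mR^{8k}$ lists the real coordinates of $g$, $h$, $\Phi g$, $\Phi h$, and $f_s$ is a complex-valued quadratic polynomial.

\begin{proof}[Proof of the first part of Theorem~\ref{t:w2}]
Apply Lemma~\ref{l:width} to the maps $(\re f_s)_s$ and $(\operatorname{Im}f_s)_s$. Then apply Gordon's inequality, with $\tau=\sqrt k$, to the union of their normalized images. Since $R$ is real, with probability at least $1-2e^{-k}$ we have, for all $g,h,\Phi$,
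\[
(1+\varepsilon)^{-2}\sum_s|h^*[L_s,\Phi]g|^2\le\sum_j|h^*[L_j',\Phi]g|^2\le(1+\varepsilon)^2\sum_s|h^*[L_s,\Phi]g|^2 .
\]
This compares the dual metrics \eqref{e:W} at every point, and hence the lengths of all curves. Summing over an orthonormal basis of vectors $h$ and maximizing over unit vectors $g$ compares the norms of \cite{CGNT}, so Lemma~\ref{l:red} applies.
\end{proof}

The same argument applies to $h^*K_sg$, where the $K_s$ are Kraus operators of a completely positive map $T$ on $k\times k$ matrices. It gives a map $T'$ with $O(k/\varepsilon^2)$ Kraus operators and $(1-\varepsilon)T(\sigma)\preceq T'(\sigma)\preceq(1+\varepsilon)T(\sigma)$ for all $\sigma\succeq0$. This removes the logarithm and the additive term from \cite[Theorem~3.1]{LW}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:exp}]
We adapt an argument of Barvinok \cite{Bar14}. Let $j=\lceil C/\varepsilon^2\rceil$ and $q=8kj$. The polynomials $f_s^q$ span a complex space of dimension
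\[
N\le\binom{8k+2q}{8k}\le(e(1+2j))^{8k}.
\]
Choose among them a basis, indexed by $J$, whose determinant has the largest modulus. By Cramer's rule, each $f_s^q$ is a combination of this basis with coefficients of modulus at most $1$. Hence, pointwise,
\[
\max_s|f_s|\le N^{1/q}\max_{s\in J}|f_s|\le(1+\varepsilon)\max_{s\in J}|f_s| .
\]
For both norms, $\|\nabla_\vL\Phi\|_{w*}$ is the supremum of $\max_s|h^*[L_s,\Phi]g|$ over a fixed set of pairs $(g,h)$. By \eqref{e:ranktwo} and Lemma~\ref{l:red}, the list $(L_s)_{s\in J}$ has the required property.
\end{proof}

\section{Algorithm}\label{s:alg}
The last constraint of \eqref{e:sdp} compares quadratic forms on $\cH$. It is a pair of linear matrix inequalities of size $k^2$, so \eqref{e:sdp} is a semidefinite program. With $t$ as in Lemma~\ref{l:rank}, the proof of Theorem~\ref{t:main} gives the following method.

\begin{tabbing}
aaaa\=aaaa\=aaaa\=\kill
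\rule{\linewidth}{0.8pt}\\
{\large\bf Compression of the quantum gradient}\\
\>\textbf{Input}: a list $\vL$ and an accuracy $\varepsilon$\\
\>\textbf{Output}: a list of length $O(k/\varepsilon)$ satisfying \eqref{e:spec}\\
\rule{\linewidth}{0.5pt}\\
\>Remove linear dependencies by an orthogonal change of the list\\
\>\textbf{while} the length $m$ of $\vL$ exceeds $32tk/\varepsilon$\\
\>\>Draw $\Theta$ as in Lemma~\ref{l:rank} and solve \eqref{e:sdp} for $Y$\\
\>\>\textbf{if} $I+Y$ or $I-Y$ has rank below $15m/16$\\
\>\>\>Factor it as $R^TR$ with $R$ of full row rank, and set $\vL\leftarrow R\vL$\\
\>\textbf{end}\\
\rule{\linewidth}{0.8pt}
\end{tabbing}

In exact arithmetic, the expected number of semidefinite programs is $O(\log k)$. The output does not depend on the densities, so it is computed once. For a list of length about $k^2$, it reduces the internal flux variable of the solver in \cite{RCLO} from about $k^4$ to $O(k^3/\varepsilon)$ numbers per grid point. We have not optimized the constants, and the gain is asymptotic in $k$.

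\section{Examples}\label{s:ex}
Two families of lists prove all the lower bounds.

\subsection{The complete bipartite list}
Split $\mC^k=\mC^p\oplus\mC^n$ with $1\le p\le k/2$. Let $\vL$ consist of the $2pn$ matrices
\[
\begin{bmatrix}0&K\\K^*&0\end{bmatrix},\qquad K\in\big\{e_ae_b^T/\sqrt2,\ \ ie_ae_b^T/\sqrt2\ :\ a\le p,\ b\le n\big\}.
\]
Only multiples of $I$ commute with all of them. Let $\vL'\in\cH^r$ be arbitrary, with upper right blocks $K_1',\dots,K_r'$. Define linear maps from $\mC^{n\times n}$ to $\mC^{p\times p}$ by
\[
T(X)=\sum_KKXK^*=\tr(X)I_p,\qquad T'(X)=\sum_jK_j'XK_j'^* .
\]
Rearranging the matrix entries of $T'$ gives $\sum_j\operatorname{vec}(K_j')\operatorname{vec}(K_j')^*$, which has rank at most $r$. The same rearrangement of $T$ gives $I_{pn}$. So the Hilbert--Schmidt norm of the linear map $T'-T$ satisfies
\begin{equation}\label{e:choi}
\|T'-T\|_2^2\ge pn-r .
\end{equation}
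Put $\delta=3\varepsilon\le3/10$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:main}]
Suppose $M_{\vL'}$ and $M_\vL$ are $\varepsilon$-close. Lemma~\ref{l:red} gives $|E_{\vL'}-E_\vL|\le\delta E_\vL$ on $\cH$. This extends to complex matrices, because $E(\Phi+i\Psi)=E(\Phi)+E(\Psi)$ for both forms. The associated sesquilinear forms therefore differ at $(X,X')$ by at most $\delta\sqrt{E_\vL(X)E_\vL(X')}$.

Take $X=X_1\oplus0$ and $X'=0\oplus X_2$. The two sesquilinear forms equal $-2\tr(X_1^*T(X_2))$ and $-2\tr(X_1^*T'(X_2))$. Also $E_\vL(X)=2n\|X_1\|_2^2$ and $E_\vL(X')=2p\|X_2\|_2^2$. Thus $T'-T$ has norm at most $\delta\sqrt{pn}$ as a map between Hilbert--Schmidt spaces. Its rank is at most $p^2$, so \eqref{e:choi} gives
\[
r\ge pn(1-p^2\delta^2).
\]
Choose $p=\lfloor\min\{1/(2\delta),k/2\}\rfloor$. Then $r\ge3pk/8\ge c\min\{k/\varepsilon,k^2\}$.

Now suppose $\vL'$ consists of multiples of members of $\vL$. On diagonal matrices, $T'$ acts as a $p\times n$ matrix with at most $r$ nonzero entries, and $T$ acts as the all-ones matrix. Their difference has rank at most $p$ and norm at most $\delta\sqrt{pn}$. Hence $pn-r\le p\delta^2\cdot pn$. Choosing $p=\lfloor\min\{1/(2\delta^2),k/2\}\rfloor$ gives $r\ge c\min\{k/\varepsilon^2,k^2\}$.
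\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{t:w2}]
For the arithmetic mean, the dual metric \eqref{e:W} at $\sigma$ is $\sum_s\tr(\sigma[L_s,\Phi]^*[L_s,\Phi])$. If the distances are $\varepsilon$-close, then considering nearby points shows that the dual metrics agree up to relative error $\delta$. By continuity this also holds at singular $\sigma$.

Take $\sigma=uu^*$ and $\Phi=vv^*$ with unit vectors $u\in\mC^n$ and $v\in\mC^p$. We get $|\sum_j|v^*K_j'u|^2-1|\le\delta$. So the adjoint $S$ of $T'-T$ satisfies $\|S(vv^*)\|_\op\le\delta$ for all unit $v$. By polarization, $\|S(e_ae_{a'}^*)\|_\op\le2\delta$ for all $a,a'\le p$. Therefore $\|T'-T\|_2^2\le4\delta^2p^2n$, and \eqref{e:choi} gives $r\ge pn(1-4\delta^2p)$. Choose $p=\lfloor\min\{1/(8\delta^2),k/2\}\rfloor$.
\end{proof}

\subsection{The hypercube list}
\begin{proof}[Proof of the lower bound in Theorem~\ref{t:exp}]
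Let $n=k-1$ and identify $\mR^n$ with the first $n$ coordinates. Let $\vL$ consist of the matrices $aa^T$ with $a\in\{-1,1\}^n$. For $v\in\mR^n$ put $\Phi_v=ve_k^T+e_kv^T$. Then
\[
[aa^T,\Phi_v]=(a^Tv)(ae_k^T-e_ka^T).
\]
For either norm, after rescaling $\vL$, we have $\|\nabla_\vL\Phi_v\|_{w*}=\sum_i|v_i|$. Append a sufficiently small multiple of a basis of $\cH$. This makes $\ker\nabla_\vL=\mR I$ and does not change these values.

Suppose $\vL'\in\cH^r$ gives an $\varepsilon$-close distance. For either norm, $\|\nabla_{\vL'}\Phi_v\|_{w*}=\|\sum_iv_iD_i\|_\op$ for some block diagonal matrices $D_i$ of size at most $rk^2$. By Lemma~\ref{l:red}, $\|D_i\|_\op\le1+\varepsilon$, and $\|\sum_iv_iD_i\|_\op\ge n/(1+\varepsilon)$ for every sign vector $v$. For uniformly random signs, the matrix Khintchine inequality \cite[Theorem~4.1.1]{Tro} gives
\[
\mE\Big\|\sum_iv_iD_i\Big\|_\op\le\Big(2\log(2rk^2)\sum_i\|D_i\|_\op^2\Big)^{1/2}.
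\]
Hence $\log(2rk^2)\ge n/(2(1+\varepsilon)^4)\ge n/3$.
\end{proof}

\section{Conclusions}
We determined how many matrices the quantum gradient needs for each flux norm of \cite{RCLO}. The Hilbert--Schmidt norm needs order $\min\{k/\varepsilon,k^2\}$, and the other two need exponentially many. The anticommutator Wasserstein-2 distance needs order $\min\{k/\varepsilon^2,k^2\}$. Anyone fitting $\vL$ to an application with the Hilbert--Schmidt norm may therefore restrict the search to lists of length $O(k/\varepsilon)$, at the price of a factor $1+\varepsilon$ in every distance.

Two questions remain. For the operator-norm distance of \cite{CGNT} and for the logarithmic mean, we do not know whether the exponent of $\varepsilon$ in Theorem~\ref{t:w2} is optimal. It would also be useful to reach the bound of Theorem~\ref{t:main} without semidefinite programming.

\appendix
\section{Polynomial images and low-rank matrices}
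\begin{proof}[Proof of Lemma~\ref{l:width}]
Let $u$ range over the unit vectors $F(x)/\|F(x)\|_2$. The coordinates of $F(x)^{\otimes n}$ are polynomials of degree at most $Dn$. So the tensors $u^{\otimes n}$ span a space of real symmetric tensors of dimension
\[
N\le\binom{n+Dn}{n}\le(e(D+1))^n .
\]
Let $a_1,\dots,a_N$ be an orthonormal basis of this space. Put $\zeta=(\gamma+i\gamma')/\sqrt2$, where $\gamma'$ is an independent copy of $\gamma$, and use a dot for the bilinear pairing. By Cauchy--Schwarz,
\[
|\zeta\cdot u|^{2n}=|\zeta^{\otimes n}\cdot u^{\otimes n}|^2\le\sum_{j=1}^N|\zeta^{\otimes n}\cdot a_j|^2 .
\]
By the complex Wick formula and the symmetry of $a_j$, each term on the right has mean $n!$. Since $|\gamma\cdot u|\le\sqrt2\,|\zeta\cdot u|$, Jensen's inequality gives
\[
w(K_F)\le\sqrt2\,(n!\,N)^{1/(2n)}\le\sqrt{2e(D+1)n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:net}]
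Each such matrix is $Y_1Y_2^T$ with $Y_1,Y_2\in\mR^{m\times\lfloor q\rfloor}$. The factors can be taken in the operator-norm unit ball in the first case, and in the Hilbert--Schmidt unit ball in the second. Each of these balls contains a $(\delta/2)$-net of at most $(5/\delta)^{mq}$ points. Replacing both factors by net points changes the product by at most $\delta$ in the required norm.
\end{proof}

\end{document}
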